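# Optimal Relative-Error Quantile Sketches for Adaptive and Oblivious Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning from a stream often calls for the tail of a distribution function to multiplicative accuracy, while only a few observations can be kept. We determine, up to constant factors, how many observations a comparison-based sketch must keep. A deterministic sketch with $O(\varepsilon^{-1}\log^2(\varepsilon n))$ observations has relative error $\varepsilon$ at all times and all thresholds, however the stream is chosen. This improves the $O(\varepsilon^{-1}\log^3(\varepsilon n))$ bound of Zhang and Wang (2007) and closes the gap left by Cormode and Veselý (2020). Randomization cannot improve it against an adversary who sees the retained sample. For a stream fixed in advance, the same principle gives a randomized sketch of the optimal size $O(\varepsilon^{-1}\log(\varepsilon n))$, which was known only up to additional logarithmic factors. We apply the results to empirical risk minimization and conformal prediction.

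## 1 INTRODUCTION

Suppose that real observations $X_1,\dots,X_n$ arrive one at a time, and that a learner can retain only $k\ll n$ of them. The observations need not be random. They may even be chosen in response to what the learner has retained, as happens when a model built from the retained sample influences later data.

How accurately can the learner know the distribution of such a stream? The empirical distribution function at time $t$ is $r_t/t$, where

$$r_t(v):=\#\{i\le t: X_i\le v\}$$

is the *rank* of $v$. The memory needed for additive error $\varepsilon t$ is well understood. Such an error, however, can exceed the whole of a small $p$-value, or the whole risk of a good threshold classifier. These quantities call for *relative* error $\varepsilon r_t(v)$, for which the optimal memory has remained open, both with and without randomization.

We settle both cases.

- We give a deterministic sketch of size $O(\varepsilon^{-1}\log^2(\varepsilon n))$. It is valid on every stream, including adaptive ones.
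- We give an unbiased randomized sketch of size $O(\varepsilon^{-1}\log(\varepsilon n))$ for streams fixed in advance.
- We extend both sketches to the whole range between relative and additive error, and prove matching lower bounds. The bound for adaptive streams holds for randomized sketches too.

The table compares these sizes with the best earlier upper bounds known to us.

| Relative error | Earlier upper bound | This paper |
|---|---|---|
| Deterministic, or adaptive stream | $O(\varepsilon^{-1}\log^3(\varepsilon n))$ | $\Theta(\varepsilon^{-1}\log^2(\varepsilon n))$ |
| Randomized, oblivious stream | $\varepsilon^{-1}\log(\varepsilon n)\,\mathrm{poly}(\log\frac1\varepsilon,\log\log n)$ | $\Theta(\varepsilon^{-1}\log(\varepsilon n))$ |

## 2 PROBLEM FORMULATION

A *sketch of size $k$* stores at most $k$ observations between arrivals and cannot recover discarded ones. It is *comparison-based*: it accesses stored observations, the incoming observation and the query only by comparing them with each other. Our lower bounds allow unlimited additional memory. Our sketches use $O(\log n)$ additional bits per stored observation.

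Fix $\varepsilon\in(0,1)$ with $\varepsilon n\ge2$, and a floor $p\in[0,1]$. We want estimates $\hat r_t$ with

$$\boxed{\ |\hat r_t(v)-r_t(v)|\le\varepsilon\,\big(r_t(v)+pt\big).\ }\tag{1}$$

Relative error is the case $p=0$, and $p=1$ gives additive error. In between, (1) is the relative approximation of Li et al. (2001), up to constants.

An *oblivious* adversary fixes the stream and the query in advance. An *adaptive* adversary sees which observations are stored before choosing the next observation or the query.

We write $\log$ for $\log_2$ and put

$$\bar p:=\max\Big\{p,\frac1{\varepsilon n}\Big\},\qquad L:=\lceil\log(\varepsilon n)\rceil,\qquad \lambda:=1+\Big\lceil\log\frac1{\bar p}\Big\rceil .$$

Thus $\lambda=L+1$ for relative error and $\lambda=1$ for additive error.

## 3 RELATED WORK

**Additive error.** Greenwald and Khanna (2001) achieve size $O(\varepsilon^{-1}\log(\varepsilon n))$ deterministically, and Cormode and Veselý (2020) prove this optimal. Gribelyuk et al. (2024) simplify the upper bound by merging neighbours in both directions, as we also do. For an oblivious stream and one query, size $O(1/\varepsilon)$ suffices (Karnin et al., 2016). Our results recover both upper bounds at $p=1$.

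**Relative error.** The closest deterministic results are the $O(\varepsilon^{-1}\log^3(\varepsilon n))$ upper bound of Zhang and Wang (2007) and the $\Omega(\varepsilon^{-1}\log^2(\varepsilon n))$ lower bound of Cormode and Veselý (2020). Our adaptive lower bound uses the recursive construction of the latter. For integers in a known range of size $U$, Cormode et al. (2006) obtain size $O(\varepsilon^{-1}\log(\varepsilon n)\log U)$ outside the comparison model.

With randomization, Cormode et al. (2023) obtain size $O(\varepsilon^{-1}\log^{3/2}(\varepsilon n)\sqrt{\log(1/\delta)})$ at failure probability $\delta$. Gribelyuk et al. (2025) reach the randomized bound in the table by resizing a hierarchy of buffers online.

**Adaptive data.** Ben-Eliezer and Yogev (2020) show that uniform sampling fails for real thresholds when the adversary sees the sample. Alon et al. (2021) characterize such failures by the Littlestone dimension. Hultberg et al. (2026) obtain confidence bands under arbitrary dependence by following each threshold through half-open cells cut out by the data and adding up charges along its path. We use this form of accounting. Their cells only split and their charges weight a supermartingale, whereas our cells also merge and our charges pay for discarded observations.

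**Caching and sampling.** Accumulating credit until an eviction is paid for is the idea of the Landlord algorithm (Young, 2002). Its memoryless counterpart is the harmonic rule of Raghavan and Snir (1994). Unbiased merging of two weighted points is a standard sampling step (Deville and Tillé, 1998; Cohen et al., 2011). What yields relative error here is that credit accrues at a rate exponential in the position of a cell in the list.

## 4 RESULTS FOR RANKS

Each of our sketches is a single sorted list.

**Definition 4.1.** A *summary* consists of stored observations $z_1\le\dots\le z_m$ with positive integer weights $w_1,\dots,w_m$. Its estimate is
$$\hat r(v):=\sum_{j:\,z_j\le v}w_j .$$
Its *inner cells* are $C_j:=[z_j,z_{j+1})$ for $1\le j<m$, and its *outer cells* are $(-\infty,z_1)$ and $[z_m,\infty)$. The cell $C_j$ is *left of* $v$ if $z_{j+1}\le v$. Ties give empty cells, and a new observation is placed after any equal ones.

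Given integers $b,s\ge1$, define the *rates*

$$d_i:=2^{\lceil i/b\rceil-s},\qquad i=1,\dots,bs.\tag{2}$$

They double every $b$ positions, from $d_1=2^{1-s}$ up to $1$.

### 4.1 A deterministic sketch

Put $b:=\lceil16(L+2)/\varepsilon\rceil$, $s:=\lambda$ and $k:=b\lambda$. Each inner cell $C_j$ has a *price* $\pi_j:=\min\{w_j,w_{j+1}\}$ and a *credit* $c_j$. Every newly formed cell starts with credit $0$, and the credit of a destroyed cell is lost. When $x$ arrives, the sketch acts as follows.

1. If $x$ lies in an inner cell $C_j$ with $c_j\ge1$, subtract $1$ from $c_j$, add $1$ to $w_j$, and discard $x$.
2. Otherwise store $x$ with weight $1$. This replaces its cell by two new cells.
3. If $k+1$ observations are now stored, run *rounds* until some inner cell has $c_j\ge\pi_j$. A round adds $d_i$ to $c_i$ for every $i\le k$, and no round is run if such a cell already exists. Take one such cell, delete its lighter endpoint (either one if they tie), and add the deleted weight to its other endpoint. The two cells adjacent to the deleted point are replaced by their union.

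**Theorem 4.2.** *This sketch has size $\lceil16(L+2)/\varepsilon\rceil\lambda$ and satisfies (1) on every stream, for all $t\le n$ and all $v\in\mathbb R$. For $p=0$ its size is $O(\varepsilon^{-1}\log^2(\varepsilon n))$.*

**Proof idea.** Weight crosses $v$ only when the cell of $v$ pays for it, so the error at $v$ is at most the credit given to the successive cells of $v$. The rates are geometric. Apart from a small base term, the cell of $v$ therefore receives at most a $1/b$ fraction of what the cells to its left receive.

Credit on the left is bounded by the weight that arrives, moves or remains there. An observation moves only to a point at least as heavy as its current one, and hence at most $L$ times. So the credit on the left is $O(L\,r_t(v))$, and the error is $O(L\,r_t(v)/b)$.

**Remark 4.3 (Implementation).** Credits are multiples of $2^{1-\lambda}$ smaller than $n+1$, so they take $O(\log n)$ bits. The number of rounds can be computed directly, so an update takes $O(k)$ arithmetic operations.

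**Remark 4.4 (Quantiles).** For $p=0$ and a target rank $\rho\in\{1,\dots,t\}$, return the smallest stored $z$ with $\hat r_t(z)\ge\rho$. By (1), at least $\rho/(1+\varepsilon)$ observations are at most $z$, and fewer than $\rho/(1-\varepsilon)$ are below $z$.

**Remark 4.5 (Unknown horizon).** Run separate sketches on consecutive segments of lengths $\lceil2^{2^i}/\varepsilon\rceil$, $i\ge0$, and add their estimates. The tolerances in (1) add, and the sizes grow geometrically. The size bound thus holds, up to a constant, without knowing $n$.

### 4.2 A randomized sketch

Put $b:=\lceil4/\varepsilon\rceil$, $s:=2\lambda$ and $k:=4b\lambda$. This sketch keeps no credits. It stores every arrival with weight $1$. If $k+1$ observations are then stored at time $t$, it acts as follows.

1. Let $W_j:=w_1+\dots+w_j$, with $W_0:=0$. Call $C_j$ *eligible* if $w_j+w_{j+1}\le(W_{j-1}+\bar pt)/b$. Give the first $bs$ eligible cells the rates (2), from left to right.
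2. Draw one of these cells with probability proportional to its rate divided by its price, which is now $\pi_j:=w_jw_{j+1}$.
3. Keep its left endpoint with probability $w_j/(w_j+w_{j+1})$, and otherwise its right endpoint. The survivor receives both weights.

**Theorem 4.6.** *This sketch is well defined and has size $4\lceil4/\varepsilon\rceil\lambda$. For every fixed stream, $t\le n$ and $v\in\mathbb R$,*
$$\mathbb E\,\hat r_t(v)=r_t(v),\qquad \operatorname{Var}\hat r_t(v)\le\varepsilon^2\big(r_t(v)+pt\big)^2 .$$
*For $p=0$ its size is $O(\varepsilon^{-1}\log(\varepsilon n))$.*

**Corollary 4.7.** *For $\delta\in(0,1/2]$, size $O(\varepsilon^{-1}\lambda\min\{\log(1/\delta),L\})$ suffices for (1) to hold with probability $1-\delta$ for each fixed stream, time and query.*

The minimum is at most $\sqrt{L\log(1/\delta)}$. Up to a constant, this size is therefore never larger than that of Cormode et al. (2023).

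### 4.3 Lower bounds

**Theorem 4.8.** *There is an absolute constant $c>0$ such that the following holds for $\varepsilon\le1/400$, $\varepsilon n\ge16$ and every randomized comparison-based sketch of size $k$.*

*(i) If $k<c\lambda L/\varepsilon$, an adaptive adversary makes (1) fail with probability at least $1/2$, using one query at time $n$.*

*(ii) If $k<c\lambda/\varepsilon$, some fixed stream and query make (1) fail with probability greater than $1/4$.*

Both sketches are thus optimal, and adaptivity costs a factor $\Theta(\log(\varepsilon n))$ for every $p$.

## 5 PAYOUT SCHEMES

The two upper bounds rest on one inequality, which does not depend on how cells are split or merged.

**Definition 5.1.** A *payout of size $\eta\ge0$* selects $bs$ inner cells of the current summary and gives $\eta d_i$ to the $i$th from the left. For a sequence of payouts, let

- $J$ be the sum of their sizes,
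- $A(v)$ be the total given to cells containing $v$,
- $B(v)$ be the total given to cells left of $v$.

In particular, $B(\infty)$ is the total given to all cells.

**Lemma 5.2 (Master inequality).** *For every sequence of payouts and every $v$,*
$$A(v)\le d_1J+\frac{B(v)}b,\qquad J\le\frac{B(\infty)}b .$$

A round of the deterministic sketch is a payout of size $1$, and $A(v)$ bounds the error. In the randomized sketch, a cell's payout is its price times the probability that it is drawn, and $\mathbb E A(v)$ equals the variance. In each case it remains to bound $B(v)$ in terms of the rank of $v$.

## 6 OTHER LEARNING PROBLEMS

We apply Theorem 4.2 with $p=0$.

### 6.1 Empirical risk minimization

**Corollary 6.1.** *Let $(X_i,Y_i)\in\mathbb R\times\{0,1\}$ be any stream. There is a deterministic sketch of size $O(\varepsilon^{-1}\log^2(\varepsilon n))$ that estimates $\sum_{i\le t}f(X_i,Y_i)$ within a factor $1\pm\varepsilon$, for all $t\le n$ and all $f\ge0$ such that $f(\cdot,0)$ and $f(\cdot,1)$ are each monotone.*

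This covers the zero-one loss of a threshold, the hinge and logistic losses of an affine score, and the squared loss of a monotone calibration map into $[0,1]$. The loss may be chosen after the stream has passed. A minimizer of the estimated risk has empirical risk within a factor $(1+\varepsilon)/(1-\varepsilon)$ of the best. Ranks are a special case, so Theorem 4.8 shows that the size is optimal for this estimation task.

### 6.2 Conformal prediction

Let $X_1,\dots,X_t$ be conformity scores. The conformal $p$-value of a new score $v$ is $(1+r_t(v))/(t+1)$ (Vovk et al., 2005). Replacing $r_t(v)$ by $\hat r_t(v)/(1-\varepsilon)$ never decreases it, and increases it by a factor of at most $(1+\varepsilon)/(1-\varepsilon)$. The sketched $p$-value is therefore valid whenever the exact one is, with the same relative accuracy at every significance level.

## 7 DISCUSSION

We determined the memory needed to learn the distribution function of a stream to relative accuracy in the comparison model. In both sketches, geometric rates ensure that the error at a threshold is paid for by the observations below it.

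Three questions remain. We do not determine the optimal dependence on $\delta$ between the two ends of Corollary 4.7. Theorem 4.8(i) needs an adversary who sees the stored sample, and one who sees only the answers may be weaker. Finally, our analysis treats a single stream and does not cover arbitrary merging of sketches.

# APPENDIX

## A PROOF ROADMAP

Appendix B proves the master inequality. Appendices C and D combine it with bounds on $B(v)$ to prove Theorems 4.2 and 4.6. Appendix E proves the lower bounds and is independent of the others. Appendix F proves Corollary 6.1.

## B MISSING PROOFS §5

*Proof of Lemma 5.2.* Consider one payout of size $\eta$. Suppose that $v$ lies in the $i$th selected cell, and put $q:=\lceil i/b\rceil$. The first $b(q-1)$ selected cells are left of $v$. Together they receive
$$\eta b\sum_{u=1}^{q-1}2^{u-s}=\eta b\,(d_i-d_1).$$
So the increase $\eta d_i$ of $A(v)$ is at most $\eta d_1$ plus $1/b$ times the increase of $B(v)$. If $v$ lies in no selected cell, $A(v)$ does not increase. Summing over payouts gives the first inequality. The second holds because the last $b$ selected cells each receive $\eta$. ∎

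## C THE DETERMINISTIC SKETCH

Give every observation a *location*, initially its own value. Step 1 relocates the new observation to $z_j$. Step 3 relocates all observations at the deleted point to the other endpoint, and we call this a *move* of each of them. The weight of a stored point is the number of observations located at it.

Fix a time $t$, and count everything up to the end of that update. Let $h$ be the largest number of moves made by one observation. Let $E(v)$ be the number of relocations of individual observations, in either step, that change whether the location is at most $v$. Then

$$|\hat r_t(v)-r_t(v)|\le E(v).\tag{3}$$

Regard each round as a payout of size $1$. A cell keeps its endpoints from its creation to its destruction. Whether it contains $v$, or is left of $v$, is therefore fixed throughout its life.

**Lemma C.1.** $E(v)\le A(v)$.

*Proof.* A relocation in Step 1 goes from $x\in C_j$ to $z_j$. It can cross $v$ only if $v\in C_j$, and it removes one unit of that cell's credit. In Step 3, exactly $\pi_j$ observations move between the endpoints of the chosen cell. They cross $v$ only if $v\in C_j$, and this cell is destroyed while holding credit at least $\pi_j$.

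Thus $E(v)$ is at most the credit removed from cells containing $v$. All cells start with credit $0$, so this is at most $A(v)$. ∎

**Lemma C.2.** $B(v)\le(4h+3)\big(r_t(v)+E(v)\big)$, *and* $B(\infty)\le(4h+3)t$.

*Proof.* A round is run only when $c_j<\pi_j$ for all $j$, and it adds at most $1$ to each credit. The price of a cell never decreases. Hence, at all times,

$$c_j<\pi_j+1\le2\min\{w_j,w_{j+1}\}.\tag{4}$$

Let $N$ be the number of observations whose location has ever been at most $v$. Each of them either arrived there or crossed $v$, so $r_t(v)\le N\le r_t(v)+E(v)$. Credit given to a cell left of $v$ has one of three fates.

*It is removed when an observation arrives in the cell.* Step 1 removes one unit, and Step 2 destroys less than one unit. The arriving observation is at most $v$. The total is at most $r_t(v)\le N$.

*It is lost when an endpoint of the cell is deleted.* That endpoint is at most $v$. If its weight is $w$, the deletion destroys at most two inner cells, which hold at most $4w$ by (4). The same deletion moves $w$ of the $N$ observations. Each moves at most $h$ times, so the total is at most $4hN$.

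*It is still held at time $t$.* By (4), the total is at most $2\hat r_t(v)\le2N$.

Hence $B(v)\le(4h+3)N$. For $v=\infty$ we have $N=t$. ∎

**Lemma C.3.** *For $t\le n$, we have $h\le L$ and $J\le\varepsilon t/4$.*

*Proof.* Whenever $h\le L+1$, Lemmas 5.2 and C.2 and the choice of $b$ give
$$J\le\frac{(4L+7)t}b\le\frac{\varepsilon t}4<2^L.$$
Suppose that some observation makes an $(L+1)$st move, and let $t$ be the first time this happens. Each update has at most one deletion, so $h=L+1$ and the display applies.

Every move at least doubles the weight at the location of the observation. Its $(L+1)$st move therefore leaves a point of weight at least $2^L$. This weight is the price of the chosen cell, so it is at most the credit of that cell. No credit exceeds the number $J$ of rounds. Thus $J\ge2^L$, a contradiction. ∎

*Proof of Theorem 4.2.* At most $k$ observations remain after each update. We have $d_1=2^{1-\lambda}\le\bar p$, and $(4h+3)/b\le\varepsilon/4$ by Lemma C.3. Lemmas 5.2 and C.1–C.3 give
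$$E(v)\le A(v)\le\frac{\varepsilon\bar pt}4+\frac\varepsilon4\big(r_t(v)+E(v)\big).$$
Since $\varepsilon<1$, it follows that
$$E(v)\le\frac\varepsilon3\big(r_t(v)+\bar pt\big).$$
If $\bar p=p$, this and (3) prove (1).

Otherwise $\varepsilon\bar pt\le1$, so $E(v)\le\varepsilon r_t(v)/3+1/3$. The number $E(v)$ is an integer. If it is nonzero, then $1/3\le E(v)/3$, and hence $E(v)\le\varepsilon r_t(v)/2$. Again (1) follows. ∎

## D THE RANDOMIZED SKETCH

*Proof of Theorem 4.6.*

*There are enough eligible cells.* If $C_j$ is not eligible, then
$$\frac{W_{j+1}+\bar pt}{W_{j-1}+\bar pt}>1+\frac1b.$$
These ratios are at least $1$ for every $j$. Their product over the indices of one parity telescopes to at most $(t+\bar pt)/(\bar pt)\le2^\lambda$. Since $(1+1/b)^b\ge2$, at most $b\lambda$ cells of each parity are ineligible. Among the $k=4b\lambda$ inner cells, at least $2b\lambda=bs$ are eligible.

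*The payouts.* At a merge, let $\eta$ be the normalizing constant for which a selected cell of rate $d$ and price $\pi$ is drawn with probability $\eta d/\pi$. Record a payout of size $\eta$ to the selected cells. Each receives its price times its probability of being drawn.

*The variance.* Fix $t$ and $v$, and put $D_\tau:=\hat r_\tau(v)-r_\tau(v)$. This quantity changes only when the drawn cell contains $v$. Let its endpoints have weights $\alpha$ and $\beta$, from left to right. The change is $+\beta$ with probability $\alpha/(\alpha+\beta)$, and $-\alpha$ otherwise. It has mean $0$ and second moment $\alpha\beta$, the price of the cell. So $(D_\tau)$ is a martingale, the estimate is unbiased, and

$$V:=\mathbb E D_t^2=\mathbb E A(v).\tag{5}$$

*The payouts on the left.* Put
$$Q(v):=\sum_{j:\,z_j\le v}\binom{w_j}2.$$
An insertion leaves $Q(v)$ unchanged. Merging a cell left of $v$ increases it by the price $\alpha\beta$. Merging the cell containing $v$ changes it in expectation by
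$$\frac\alpha{\alpha+\beta}\binom{\alpha+\beta}2-\binom\alpha2=\frac{\alpha\beta}2\ge0.$$
Other merges leave it unchanged. Hence $\mathbb E B(v)\le\mathbb E Q(v)$ at time $t$.

Let $R:=\max_{\tau\le t}\hat r_\tau(v)$. A stored point $z\le v$ of weight $w\ge2$ obtained that weight by merging an eligible cell $C_j$ at some time $\tau\le t$. All stored points preceding that pair were at most $z$, so $W_{j-1}\le\hat r_\tau(v)$. Thus $w\le(R+\bar pt)/b$, and

$$Q(v)\le\frac{R\,(R+\bar pt)}{2b}.\tag{6}$$

Put $\sigma:=r_t(v)+\bar pt$. Then $R+\bar pt\le\sigma+\max_{\tau\le t}|D_\tau|$, and Doob's inequality gives $\mathbb E\max_{\tau\le t}D_\tau^2\le4V$. Therefore
$$\mathbb E B(v)\le\frac{\sigma^2+4V}b.$$
For $v=\infty$ we have $R=t$, so (6) gives $\mathbb E B(\infty)\le t^2/b$.

*Conclusion.* Here $d_1=2^{1-2\lambda}\le\bar p^2$. By (5) and Lemma 5.2,
$$V\le\frac{\bar p^2t^2}{b^2}+\frac{\sigma^2+4V}{b^2},\qquad\text{so}\qquad V\le\frac{2\sigma^2}{b^2-4}\le\frac{\varepsilon^2\sigma^2}6 .$$
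This proves the theorem if $\bar p=p$.

Otherwise $\bar pt\le1/\varepsilon$. If $r_t(v)\ge1/\varepsilon$, then $\sigma\le2r_t(v)$ and the theorem follows. If $r_t(v)<1/\varepsilon$, then no cell containing $v$ is ever merged. Indeed, before the first such merge the estimate at $v$ is exact, so eligibility would require $2b\le r_t(v)+\bar pt<2/\varepsilon$. In this case $V=0$. ∎

*Proof of Corollary 4.7.* Run the randomized sketch with $\varepsilon/2$ in place of $\varepsilon$ and with horizon $2n$, which leaves $\bar p$ and $\lambda$ unchanged. By Chebyshev's inequality, (1) fails with probability at most $1/4$. By Hoeffding's inequality, the median of $O(\log(1/\delta))$ independent copies fails with probability at most $\delta$. If $\log(1/\delta)>L$, use Theorem 4.2 instead. ∎

## E THE LOWER BOUNDS

### E.1 Two indistinguishable streams

The construction of a run below is that of Cormode and Veselý (2020), and Lemma E.2 is a variant of their space–gap inequality. We give a full proof in order to cover randomized sketches and every $p$.

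The adversary builds two streams $X$ and $Y$ and feeds one of them to the sketch. An index is *stored* if the observation with that index is stored.

Put $N_\ell:=\lceil1/\varepsilon\rceil2^\ell$. A *run of level $\ell$* consists of $N_\ell$ indices. In each stream it is given an open interval containing no earlier observation, and it places all its observations there.

A run advances through *visits*, each of which inserts one observation. Observations outside its intervals may arrive between visits. The run *closes* at the start of the first visit after its last insertion.

The construction ensures that the stored indices $a_1,\dots,a_q$ of a run at its closing have the same increasing order in both streams. Let $x(a)$ and $y(a)$ be their ranks within the run in the two streams. Put $x(a_0):=0$ and $y(a_{q+1}):=N_\ell+1$, and define
$$G:=\max_{0\le i\le q}\big(y(a_{i+1})-x(a_i)-1\big),\qquad H:=G+2^\ell .$$

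For the first maximizing $i$, the *widest gap* is a pair of open intervals. In $X$ it lies between ranks $x(a_i)$ and $x(a_i)+1$ of the run. In $Y$ it lies between ranks $y(a_{i+1})-1$ and $y(a_{i+1})$. The ends of the run's interval serve as ranks $0$ and $N_\ell+1$. Points from these two intervals compare identically with every stored index of the run. The point in $Y$ has exactly $G$ more of the run's observations below it than the point in $X$.

A run of level $0$ is increasing in both streams. A run of level $\ell\ge1$ is a run of level $\ell-1$, followed by a second such run inside the widest gap of the first. We mark the quantities of these two halves by one and two primes.

Every new observation compares identically with each stored index in the two streams. To see this, take the smallest run containing both. Either it has level $0$, or the stored index belongs to its first half and the new one lies in that half's widest gap.

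**Lemma E.1.** *For a run of level $\ell\ge1$, we have $H'+H''\le H$. At least $N_\ell/(2H)-2$ indices of its first half are stored at its closing.*

*Proof.* First, $x(a)\le y(a)$ for all stored indices of a closed run, which also gives $G\ge0$. This is clear at level $0$. In passing to a higher level, the two ranks of a stored index of the first half increase equally. For an index of the second half, $y$ increases by $G'\ge0$ more than $x$.

Take points in the two intervals of the widest gap of the second half. They lie between the same consecutive stored indices of the whole run. The numbers of the run's observations below them differ by $G'+G''$. Hence $G\ge G'+G''$, which is the first claim.

Since $x\le y$, a string of discarded observations of the run that is consecutive in $X$ has length at most $G$. Suppose that $q'$ indices of the first half are stored. The second half is consecutive in $X$, so the discarded indices of the first half form at most $q'+2$ such strings. Thus $N_\ell/2-q'\le(q'+2)G$. Together with $G+1\le H$, this gives the second claim. ∎

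Let $S$ be the largest number of a run's indices that are stored at the start of one of its visits, including its closing.

**Lemma E.2.** *A run of level $\ell$ satisfies $S+2\ell\ge\ell N_\ell/(4H)$.*

*Proof.* We use induction, the case $\ell=0$ being trivial. Write $N:=N_\ell$.

Suppose that $H'\le H(\ell-1)/(2\ell)$, which forces $\ell\ge2$. Since $S\ge S'$,
$$S+2\ell\ge\frac{(\ell-1)N}{8H'}\ge\frac{\ell N}{4H}.$$

Otherwise Lemma E.1 gives $H''\le H(\ell+1)/(2\ell)$. Discards are permanent, so the indices of the first half that are stored at the closing were stored throughout the second half. Hence $S\ge S''+N/(2H)-2$, and
$$S+2\ell\ \ge\ \frac{(\ell-1)N}{8H''}+\frac N{2H}\ \ge\ \frac N{4H}\Big(\frac{\ell(\ell-1)}{\ell+1}+2\Big)\ \ge\ \frac{\ell N}{4H}.$$
This completes the induction. ∎

### E.2 Proof of Theorem 4.8(i)

Let $\ell^*$ be the largest integer with $2N_{\ell^*}\le n$, and put $m:=\min\{\lceil\ell^*/2\rceil,\lambda\}$. We have $L\ge4$, $\ell^*\ge L-3$ and $\lambda\le L+1$. Hence $\ell^*\ge L/4$ and $m\ge\lambda/10$.

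*The adversary.* A secret fair coin decides whether $X$ or $Y$ is fed to the sketch. For each $\ell\in\{\ell^*-m+1,\dots,\ell^*\}$, start a run of level $\ell$ in the interval $(\ell,\ell+1)$ of both streams. At every step, visit the first of these $m$ runs that has the fewest stored indices. Stop when one of the $m$ runs closes.

Fewer than $n$ observations have then been used. Pad both streams to length $n$ with increasing values above all the intervals. Finally, query a point in the widest gap of the closed run.

*The sketch cannot see the coin.* Fix the random bits of the sketch. Comparisons within a run agree in the two streams, as shown above. Comparisons across runs, or with the padding, clearly agree too. By induction over the steps, the stored indices, the two constructed streams and the final answer are the same for both values of the coin.

*One of the two answers is wrong.* Let the closed run have level $\ell\ge\ell^*/2$ and length $N$. The two possible ranks of the query differ by $G$, and both are at most $2N$. Moreover,
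$$N\ge2^{1-m}n/4\ge\bar pn/8.$$
Each tolerance in (1) is therefore at most $10\varepsilon N$.

Suppose that the answer is correct for both streams. Then $G\le20\varepsilon N$, and $H\le21\varepsilon N$ because $2^\ell\le\varepsilon N$. The visiting rule gives $S\le k/m$. By Lemma E.2 and $\varepsilon\le1/400$,
$$\frac km\ \ge\ \ell\Big(\frac1{84\varepsilon}-2\Big)\ \ge\ \frac\ell{150\varepsilon}.$$
This implies $k\ge\lambda L/(12000\,\varepsilon)$. For smaller $k$, and for every choice of the random bits, the sketch fails for at least one value of the coin. ∎

### E.3 Proof of Theorem 4.8(ii)

This is the standard packing argument. Use the stream $1,\dots,n$. Put $\rho_0:=0$ and
$$\rho_{i+1}:=\rho_i+\lfloor4\varepsilon(\rho_i+\bar pn)\rfloor+1 .$$
Let $M$ be the number of $i$ with $\rho_i\le n$. For these $i$, the query $\rho_i+\frac12$ has rank $\rho_i$, and the sets of answers allowed by (1) are pairwise disjoint.

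Since $\varepsilon\bar pn\ge1$, we have $\rho_{i+1}+\bar pn\le(1+5\varepsilon)(\rho_i+\bar pn)$. Hence $M\ge\ln(1+1/\bar p)/(5\varepsilon)$.

For fixed random bits, the answer depends only on which of at most $k+1$ intervals between stored observations contains the query. So at most $k+1$ of the $M$ queries are answered correctly. If each is answered correctly with probability at least $3/4$, then $k+1\ge3M/4$, which gives $k\ge c\lambda/\varepsilon$. ∎

## F MISSING PROOFS §6

*Proof of Corollary 6.1.* For each label, keep one sketch of the corresponding $X_i$ in the usual order and one in the reversed order.

Let $g\ge0$ be nonincreasing. On the finite set of observed values, $g$ is a nonnegative combination of indicators $\mathbf 1\{\,\cdot\le v\}$. Stored points are observed values, so (1) with $p=0$ shows that $\sum_jw_jg(z_j)$ is within a factor $1\pm\varepsilon$ of the sum of $g$ over the sketched observations. The reversed sketch does the same for nondecreasing $g$. Apply this to $f(\cdot,0)$ and $f(\cdot,1)$, and add the two estimates. ∎
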